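# What is a remembered server worth? Product forms for dispatching with memory in heterogeneous service systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ parallel FIFO servers whose rates are arbitrary positive numbers with sum $n$. Jobs have exponential sizes with unit mean and arrive as a Poisson process of rate $\lambda n$, with $0<\lambda<1$. The dispatcher does not know the rates and remembers the ID of only one server. Gamarnik, Tsitsiklis, and Zubeldia showed that this memory suffices for stability. We ask how much knowledge of the rates it can replace.

We show that it can replace one independent rate-proportional sample per job, exactly. Suppose that each idle server writes its ID into the memory at its own service rate. Each job goes to the earliest available server among the stored one and a random sample, and its destination is then stored. In steady state, the stored ID is independent of the backlogs and is distributed in proportion to the unknown rates. The backlogs have a product-form distribution, which is unchanged if the arrivals and the idle servers' messages are split, in the same proportions, among any number of dispatchers.

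We also solve a variant of the policy of Gamarnik, Tsitsiklis, and Zubeldia. Servers are compared by backlog, and each sends messages at rate $\alpha$, increased by its service rate while it is idle. For every $n\ge2$, load, $\alpha\ge0$, and rate vector, the expected queueing delay is within one time unit of $\sum_{l=0}^{n-1}1/((1-\lambda)n+\alpha l)$. Under this policy, heterogeneity therefore adds less than one time unit to the expected queueing delay.

## 1. Introduction

Server farms usually contain machines of different speeds. A dispatcher that knows the speeds can stabilize the system by choosing servers with probabilities proportional to their rates. It can also compare a server chosen in this way with a few others, and pick the least loaded one. Both methods need a table with one entry per server.

Gamarnik, Tsitsiklis, and Zubeldia [11] showed that stability does not need such a table. Their dispatcher stores a single ID and sends every job to that server. It replaces the ID when a server with a shorter queue reports. This policy is **maximally stable**: it is stable for all service rates whose sum exceeds the arrival rate.

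Stability alone does not tell us how good a substitute the stored ID is for the table. In this paper we compare the two at the level of stationary distributions. For Poisson arrivals and exponential job sizes, we find that they can be made exactly equivalent, for every finite number of servers and every subcritical load. The price is that idle servers announce themselves at their own service rates, which generates $(1-\lambda)n$ messages per unit of time.

### 1.1. Previous work

Remembering a lightly loaded server between arrivals goes back to Shah and Prabhakar [17] and to Mitzenmacher, Prabhakar, and Shah [16]. The Persistent-Idle policy of Atar et al. [3] routes jobs to the server that was last idle, and is stable for heterogeneous servers. Our policy with $\alpha=0$ is a relative of Persistent-Idle in which the idle reports are repeated at a particular rate.

The delay of policies with memory has mostly been studied asymptotically. Many-server limits for identical servers are obtained in [10, 13]. For heterogeneous servers, heavy-traffic optimality with sparse information is established by Zhou, Shroff, and Wierman [21] and by Luo and Zubeldia [14]. Product forms are known for some token and timer schemes [7, 19], but these keep information about every server and block some of the jobs.

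The closest exact results concern policies *without* memory. Visschers, Adan, and Weiss [20] and Adan and Weiss [2] found product forms for FCFS systems in which each job has an independent random set of compatible servers. These systems are equivalent to joining the least backlog within the set; see [4] and the survey [12]. The benchmark that we call the informed policy is an instance of the model in [2], so its solvability is not new. In our policies, the candidate set of a job depends on the history of the system, and that theory does not apply directly.

Our proofs were suggested by the reversibility of FCFS matching [1]. They also borrow an idea found in lifted Markov chains [8], self-repelling walks [18], and switched flow systems [6]: adding a persistent "active index" to a system can leave a simple invariant measure intact. The last two propositions use standard drift arguments [9, 15].

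### 1.2. Our contribution

We assume Poisson arrivals throughout, and exponential job sizes unless stated otherwise. Each server knows its own rate and its own backlog, which is the time it needs to finish its current work.

a) We modify the policy of [11] in two ways. Servers are compared by backlog, and an idle server adds its service rate to its message rate $\alpha$. We find the joint stationary distribution of the backlogs and the memory, for every rate vector (Theorem 2.1).

b) We obtain the exact expected queueing delay of this policy. It is Schur-convex in the rates and varies by less than one time unit over all rate vectors. Its supremum has a closed form (Theorem 2.2).

c) We consider policies that compare the last destination with a random sample, with idle servers announcing themselves at their service rates and with ties going to the longest idle server. For every sampling rule and any number of dispatchers, the stored IDs are independent rate-proportional samples in steady state, independent of the backlogs (Theorem 2.3). This solves a least-backlog version of the Power-of-$d$-Choices with memory, on finitely many heterogeneous servers.

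d) We separate the roles of the two modifications. For $\alpha>0$, backlog comparisons alone give a delay bound that is independent of the rates, for any job size distribution with finite variance (Proposition 2.5). With queue length comparisons, as in [11], the delay can grow linearly in $n$ even when all rates are bounded away from zero (Proposition 2.6).

We know of no earlier exact stationary distribution for a maximally stable policy whose dispatcher does not know the rates and uses logarithmic memory and $O(n)$ messages per unit of time.

## 2. Model and main results

In this section we describe the model and solve a policy based on spontaneous messages. We then treat a general class of sampling policies, and finally examine the role of our assumptions.

### 2.1. Modeling assumptions

The set of servers is $\mathcal N=\{1,\dots,n\}$, with $n\ge2$. Each server is work-conserving and has an infinite FIFO queue. The rate vector belongs to

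$$\Sigma_n=\Big\{\mu\in(0,\infty)^n:\ \sum_{j}\mu_j=n\Big\}.$$

We write $\mu(A)=\sum_{j\in A}\mu_j$ and $\mathbf 1=(1,\dots,1)$. Jobs arrive as a Poisson process of rate $\Lambda=\lambda n$, with $\lambda\in(0,1)$, and are dispatched on arrival. Their sizes are i.i.d. exponential with unit mean. Messages are instantaneous.

The **backlog** $V_j$ is the remaining work at server $j$ divided by $\mu_j$. It is the time that a job sent to $j$ would wait before entering service. For a vector $v$ and a real number $x$, let

$$B_x(v)=\{j: v_j>x\}.$$

Thus $B=B_0(V)$ is the set of busy servers.

Our performance metric is the **expected queueing delay** in steady state, denoted by $W(\mu)$. By Little's law, the expected service time under any stable policy is $\mathbb E|B|/\Lambda\le1/\lambda$. Upper bounds on $W(\mu)$ therefore also bound the expected response time.

### 2.2. An exactly solvable policy

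#### 2.2.1. Policy description

The **sticky policy** has a parameter $\alpha\ge0$. The dispatcher stores one ID, denoted by $I$, and the policy follows three rules.

1. Every incoming job is sent to server $I$.
2. While busy, server $j$ sends messages at Poisson rate $\alpha$. On receiving one, the dispatcher queries server $I$, and sets $I=j$ if $V_j<V_I$.
3. While idle, server $j$ sends messages at Poisson rate $\alpha+\mu_j$. On receiving one, the dispatcher sets $I=j$.

**Remark 2.1.** This is a weakly symmetric policy within the framework of [11], which allows messages to depend on workloads and service rates. It uses $\lceil\log_2n\rceil$ bits. In steady state $\mathbb E[\mu(B)]=\lambda n$, so the average message rate, including queries and replies, is at most $(1-\lambda+3\alpha)n$.

#### 2.2.2. Main results

For $0\le k\le n$ and $A\subset\mathcal N$, define

$$c_k=n+\alpha(n-k),\qquad h(A)=\frac{\mu(A)}{c_{|A|}},\qquad \theta(A)=\mu(A)-\Lambda h(A),\tag{2.1}$$

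and

$$\Phi(A)=\prod_{j\in A}(\mu_j+\alpha)\prod_{k=0}^{|A|-1}\frac{\Lambda}{c_k}.$$

Let $\ell$ be the measure $(\delta_0+\mathrm{Leb})^{\otimes n}$ on $[0,\infty)^n$. For $\ell$-almost every $v$, the positive coordinates of $v$ are distinct.

**Theorem 2.1 (Stationary distribution).** *For every $\mu\in\Sigma_n$, $\lambda\in(0,1)$, and $\alpha\ge0$, the process $(V,I)$ under the sticky policy is positive Harris recurrent. In steady state, the density of $V$ with respect to $\ell$ is proportional to*

$$\pi(v)=\Phi\big(B_0(v)\big)\exp\Big(-\int_0^\infty\theta\big(B_x(v)\big)\,dx\Big).\tag{2.2}$$

*Given $V=v$, the stored ID equals $i$ with probability*

$$p_i(v)=\begin{cases}h\big(B_{v_i}(v)\cup\{i\}\big)-h\big(B_{v_i}(v)\big),&v_i>0,\\[1mm](\mu_i+\alpha)/c_{|B_0(v)|},&v_i=0.\end{cases}\tag{2.3}$$

The proof is given in Appendix B. Equation (2.2) is a product form: given the busy servers and the order of their backlogs, the gaps between consecutive backlogs are independent exponential random variables.

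**Remark 2.2.** When $\alpha=0$, the dispatcher simply uses the last server that reported being idle. In that case

$$p_i(v)=\frac{\mu_i}{n},\qquad \pi(v)=\prod_{j:\,v_j>0}\lambda\mu_je^{-(1-\lambda)\mu_jv_j}.$$

At a fixed time, the backlogs are those of $n$ *independent* M/M/1 queues with load $\lambda$. This is the same distribution as under rate-proportional random routing, even though the jobs are dispatched in bursts.

We now turn to the delay. Let $Z=n-|B|$ be the number of idle servers, and let

$$\overline W=\sum_{l=0}^{n-1}\frac1{(1-\lambda)n+\alpha l}.$$

**Theorem 2.2 (The cost of heterogeneity).** *Under the sticky policy, for every $\mu\in\Sigma_n$, $\lambda\in(0,1)$, and $\alpha\ge0$, the following hold.*

*(a) The expected queueing delay is*

$$W(\mu)=\sum_{l=0}^{n-1}\frac{\mathbb P(Z\le l)}{(1-\lambda)n+\alpha l},\tag{2.4}$$

*and the set of busy servers has distribution*

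$$\mathbb P(B=A)\ \propto\ c_{|A|}\prod_{k=1}^{|A|}\frac{\Lambda}{c_k-\Lambda}\ \prod_{j\in A}\Big(1+\frac\alpha{\mu_j}\Big).\tag{2.5}$$

*(b) The function $W$ is Schur-convex on $\Sigma_n$, and*

$$\overline W-1\ \le\ W(\mathbf 1)\ \le\ W(\mu)\ \le\ \overline W-\frac1n.$$

*(c) If $\alpha>0$, the upper bound is sharp:*

$$\sup_{\mu\in\Sigma_n}W(\mu)=\overline W-\frac1n=\frac{\lambda}{(1-\lambda)n}+\sum_{l=1}^{n-1}\frac1{(1-\lambda)n+\alpha l}.\tag{2.6}$$

The proof is given in Appendix C. The first term on the right of (2.6) is the queueing delay of a single pooled server of rate $n$. With $H_{n-1}=\sum_{l=1}^{n-1}1/l$, the second term is at most

$$\frac1\alpha\min\Big\{H_{n-1},\ \log\Big(1+\frac{\alpha}{1-\lambda}\Big)\Big\}.$$

### 2.3. A general class of sampling policies

We now allow $m\ge1$ dispatchers. Dispatcher $a$ receives an independent Poisson stream of rate $r_a\Lambda$, where $r_a>0$ and $\sum_ar_a=1$. It stores one ID, denoted by $I_a$.

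A **sampling rule** assigns to each $i\in\mathcal N$ the distribution of a random, possibly empty, set $S(i)\subset\mathcal N$. For example, $S(i)$ could consist of $d$ uniformly chosen servers, or of a random neighbor of $i$ in a graph.

The **earliest available** server in a set is the one with the smallest backlog. If the set contains several idle servers, it is the one that has been idle the longest. Any remaining ties are broken by index. Servers must therefore know how long they have been idle, which goes slightly beyond the framework of [11].

Each sampling rule defines two policies.

**The memory policy.** When a job arrives at dispatcher $a$, it draws a fresh copy of $S(I_a)$. It sends the job to the earliest available server in $\{I_a\}\cup S(I_a)$, and stores the ID of that server. In addition, each idle server $j$ sends messages to dispatcher $a$ at Poisson rate $r_a\mu_j$, and each such message sets $I_a=j$.

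**The informed policy.** The dispatcher has no memory, but it knows the rates. For each job, it independently draws $J$ with $\mathbb P(J=i)=\mu_i/n$, and sends the job to the earliest available server in $\{J\}\cup S(J)$.

The state consists of $V$, the order in which the idle servers became idle, and the stored IDs, if any. To describe its distribution, let $X_j=V_j$ if server $j$ is busy, and let $-X_j$ be its elapsed idle time otherwise. The earliest available server in a set is then the one that minimizes $X_j$. In this subsection, we replace (2.1) by

$$h(A)=\sum_{i\in A}\frac{\mu_i}{n}\,\mathbb P\big(S(i)\subset A\big),\qquad\theta(A)=\mu(A)-\Lambda h(A).\tag{2.7}$$

**Theorem 2.3 (A stored ID is a rate-proportional sample).** *Fix any $\mu\in\Sigma_n$, $\lambda\in(0,1)$, sampling rule, and shares $r_1,\dots,r_m$. Both policies are positive Harris recurrent. Under both, the stationary density of $X$ on $\mathbb R^n$ is proportional to*

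$$\widetilde\pi(x)=\exp\Big(-\int_0^\infty\theta\big(B_u(x)\big)\,du-\Lambda\int_{-\infty}^0\big[1-h\big(B_u(x)\big)\big]\,du\Big).\tag{2.8}$$

*Under the memory policy in steady state, $X,I_1,\dots,I_m$ are mutually independent, and $\mathbb P(I_a=i)=\mu_i/n$. In particular, the two policies have the same stationary distribution of the queueing delay.*

**Corollary 2.4.** *Suppose that the distribution of $S=S(i)$ does not depend on $i$ and is invariant under permutations of the servers. Let $s_k=\mathbb P(S\subset A)$ for $|A|=k$. The memory policy, with any number of dispatchers, has the following properties.*

*(a) For every $\mu\in\Sigma_n$,*

$$W(\mu)=\frac1n\,\mathbb E\sum_{k=1}^{|B|}\frac{s_k}{1-\lambda s_k}\ \le\ \frac1n\sum_{k=1}^{n}\frac{s_k}{1-\lambda s_k}\ \le\ W(\mathbf 1)+1.$$

*(b) If $S$ consists of $d\ge1$ uniform samples, with or without replacement, then*

$$W(\mu)\le\frac1{(1-\lambda)n}+\frac1{\lambda d}\log\frac1{1-\lambda}.$$

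*(c) Suppose that $S$ consists of $G$ independent uniform samples, where $G$ is geometric on $\{0,1,\dots\}$ with mean $\alpha$. Then the backlog vector and the queueing delay each have the same stationary distribution as under the sticky policy.*

The proofs are given in Appendix D. By part (c), the sticky policy also reproduces the steady-state backlogs and delay of a dispatcher that knows the rates.

### 2.4. The role of the two modifications

Our exact formulas use exponential job sizes and the additional messages from idle servers. A weaker bound, still independent of the rates, needs neither.

**Proposition 2.5.** *Suppose that arrivals are Poisson and that job sizes are i.i.d. with unit mean and finite second moment $\kappa$. Consider the sticky policy with $\alpha>0$, but let each server use an arbitrary fixed message rate of at least $\alpha$ while idle. For every $\mu\in\Sigma_n$, the process $(V,I)$ is positive Harris recurrent, and*

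$$W(\mu)\le\frac1{1-\lambda}\Big(\frac\kappa2+\frac{H_{n-1}}\alpha\Big).$$

Comparing backlogs, on the other hand, matters a great deal. In the original policy of [11], every server reports at rate $\alpha$, and the sender replaces the stored server if it has strictly fewer jobs.

**Proposition 2.6.** *Let $\lambda\in(0,1)$, $\alpha>0$, and $n\ge96/\lambda$. With Poisson arrivals and exponential job sizes, there is some $\mu\in\Sigma_n$, with all rates at least $\lambda/2$, for which the policy of [11] has*

$$W(\mu)\ge\frac1{96}\Big\lfloor\frac{\lambda^2n}{48\alpha}\Big\rfloor-\frac1\lambda.$$

Both proofs are given in Appendix E.

**Remark 2.3.** It is conjectured in [11] that the delay of that policy is $\Theta(1/\alpha)$. Proposition 2.6 shows that this cannot hold with a constant that is uniform in $n$ and $\mu$. It does not contradict the conjecture for a fixed system.

### 2.5. Delay versus resources tradeoff

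The following table summarizes the results for exponential job sizes and a single dispatcher.

| Policy | Dispatcher holds | Message rate | $\sup_{\mu\in\Sigma_n}W(\mu)$ |
|---|---|---|---|
| Rate-proportional random | all rates | $0$ | $\lambda/(1-\lambda)$ |
| Policy of [11] | one ID | $3\alpha n$ | $\Omega(n)$ for fixed $\lambda,\alpha$ |
| Sticky, idle rate lowered to $\alpha>0$ | one ID | $\le3\alpha n$ | $\le(1+H_{n-1}/\alpha)/(1-\lambda)$ |
| Sticky, $\alpha=0$ | one ID | $(1-\lambda)n$ | $\lambda/(1-\lambda)$ |
| Sticky, $\alpha>0$ | one ID | $\le(1-\lambda+3\alpha)n$ | $\overline W-1/n$ |

Two limits for the sticky policy follow directly from Theorem 2.2. First, for fixed $\lambda$ and $\alpha>0$,

$$\lim_{n\to\infty}\ \sup_{\mu\in\Sigma_n}W(\mu)=\frac1\alpha\log\Big(1+\frac\alpha{1-\lambda}\Big).$$

Second, fix $n$ and $\eta\ge0$, and let $\alpha=\eta(1-\lambda)$. The message rate is then at most $(1+3\eta)(1-\lambda)n$. Uniformly over $\Sigma_n$,

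$$\lim_{\lambda\uparrow1}\,(1-\lambda)W(\mu)=\sum_{l=0}^{n-1}\frac1{n+\eta l}.$$

As $\eta$ grows, this constant decreases from $1$, its value for random routing, to $1/n$, its value for the pooled server. More generally, the sticky policy attains the pooled constant if and only if $\alpha/(1-\lambda)\to\infty$.

For comparison, the sufficient condition in [14] requires a message rate of larger order than $\sqrt{1-\lambda}$. That work treats a different model, in discrete time and with queue length information only.

## 3. Conclusions and future work

With Poisson arrivals and exponential job sizes, one stored ID can stand in exactly for a rate-proportional sample, provided that idle servers refresh it at their own service rates. The resulting systems have product-form distributions for all rate vectors. Under the sticky policy and under symmetric sampling rules, heterogeneity adds at most one time unit to the expected queueing delay.

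Several questions remain open.

(i) For non-exponential job sizes, is the delay of the sticky policy bounded uniformly in both $n$ and $\mu$? The bound in Proposition 2.5 grows like $\log n$.

(ii) Can an exact equivalence be obtained with substantially fewer than $(1-\lambda)n$ messages per unit of time, using logarithmic memory?

(iii) Is there a product form when a dispatcher stores several IDs and compares them with each other?

## Appendix A. Two auxiliary lemmas

Each of our processes follows a continuous deterministic semiflow $\varphi_t$ between the ticks of a Poisson clock of some rate $R$. At each tick it jumps according to a kernel $K$, possibly staying in place.

We call a bounded measurable function $f$ **admissible** if there is a bounded measurable function $Df$ such that

$$f(\varphi_ty)-f(y)=\int_0^tDf(\varphi_sy)\,ds\qquad\text{for all }y\text{ and }t.$$

**Lemma A.1.** *If a finite measure $\nu$ satisfies $\int[Df+R(Kf-f)]\,d\nu=0$ for all admissible $f$, then $\nu$ is invariant.*

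*Proof.* Let $P_t$ be the transition semigroup. Take a bounded continuous $g$ and $\beta>0$, and let $f=\int_0^\infty e^{-\beta t}P_tg\,dt$. Conditioning on the first tick gives

$$f(y)=\int_0^\infty e^{-(\beta+R)t}(g+RKf)(\varphi_ty)\,dt.$$

Hence $f$ is admissible, with $Df=(\beta+R)f-g-RKf$. The hypothesis gives $\beta\int f\,d\nu=\int g\,d\nu$ for all $\beta>0$. By uniqueness of Laplace transforms and right-continuity, $\int P_tg\,d\nu=\int g\,d\nu$ for all $t$. ∎

In Theorems 2.1 and 2.3, the state $Y$ consists of $V$ and a discrete part that takes finitely many values.

**Lemma A.2.** *Suppose that $Y$ has an invariant probability measure $\nu$ whose density is positive for $\ell$-almost every $v$ and every discrete part compatible with $v$. Suppose also that some state $o$ with $V=0$ is reached with positive probability from every state. Then $Y$ is positive Harris recurrent, and $\nu$ is its unique invariant probability measure.*

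*Proof.* Let $u(y)>0$ be the probability of ever visiting $o$ from $y$, and start the process from $\nu$. Poincaré recurrence, applied to the sets $\{u>1/k\}$, shows that $\limsup_tu(Y(t))>0$ almost surely along integer times. The conditional probability of visiting $o$, given the history up to time $t$, is at least $u(Y(t))$. By Lévy's zero-one law, $o$ is visited almost surely. Thus $u=1$ $\nu$-almost everywhere.

Now start from an arbitrary state, fix $t>\max_jV_j(0)$, and condition on the arrival times in $[0,t]$. Consider any one of the finitely many deterministic routings of these jobs. Under it, the backlogs at time $t$ are independent across servers. A server that receives no job has zero backlog. Any other server $j$ has backlog $(\xi+E/\mu_j)^+$, where $E$ is the exponential size of its last job and $\xi$ is independent of $E$. The backlog vector under this routing is therefore absolutely continuous with respect to $\ell$.

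The actual vector $V(t)$ equals one of these finitely many vectors, so it is also absolutely continuous with respect to $\ell$. The law of $Y(t)$ is then absolutely continuous with respect to $\nu$, and hence $u\equiv1$.

From every initial state, the process thus visits $o$ at arbitrarily large times, and each visit lasts an exponential time. It is therefore Harris recurrent. Its invariant measure is unique up to scaling, and is finite. ∎

## Appendix B. Proof of Theorem 2.1

Let $\psi(v,i)=\pi(v)p_i(v)$. We write $B=B_0(v)$ and $b=|B|$, and we ignore the null set on which two positive coordinates coincide.

Since $c_k\ge n$, we have $\theta(A)\ge(1-\lambda)\mu(A)$. Thus $\pi(v)$ is at most a constant times $\exp(-(1-\lambda)\sum_j\mu_jv_j)$, and is integrable. The function $h$ is strictly increasing under inclusion, so $p_i(v)>0$. For every set $A$,

$$h(A)+\sum_{j\notin A}\frac{\mu_j+\alpha}{c_{|A|}}=1.\tag{B.1}$$

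The sum of $p_i(v)$ over $i\in B$ telescopes to $h(B)$, so (B.1) shows that $\sum_ip_i(v)=1$. We will also use

$$\Phi(B\cup\{j\})=\Lambda\,p_j(v)\,\Phi(B),\qquad j\notin B.\tag{B.2}$$

We now verify the condition of Lemma A.1. Service, arrivals, and messages each contribute to it the integral of $f$ against a signed density. We compute the three densities and show that they add up to zero.

### B.1. Service

Between jumps, all positive backlogs decrease at unit speed. Let $F_A=\{v:B_0(v)=A\}$. For nonempty $A$, almost every point of $F_A$ can be written uniquely as $w+t\mathbf 1_A$, where $t>0$ and $w\in F_{A\setminus\{j\}}$ for some $j\in A$. Here $j$ is the busy server with the smallest backlog, and the change of variables has unit Jacobian.

The order of the coordinates does not depend on $t$. Therefore

$$\psi(w+t\mathbf 1_A,i)=e^{-\theta(A)t}\,\psi^j(w,i),$$

where $\psi^j(w,i)$ denotes the limit as $t\downarrow0$. Integration by parts gives

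$$\int_0^\infty e^{-\theta(A)t}Df(w+t\mathbf 1_A,i)\,dt=f(w,i)-\theta(A)\int_0^\infty e^{-\theta(A)t}f(w+t\mathbf 1_A,i)\,dt.$$

At $v=0$ we have $Df=0$, and also $\theta(\emptyset)=0$. Summing over $A$ and $j$, we find that service contributes the density

$$-\theta(B)\psi(v,i)+\sum_{j\notin B}\psi^j(v,i).$$

By (B.2), $\psi^j(v,i)=\Lambda\pi(v)p_j(v)p_i^j(v)$. Here $p^j_i(v)$ is the value of (2.3) when $j$ is added to the busy set with the smallest backlog. We claim that

$$\sum_{j\notin B}p_j\,p_i^j=p_i\,\big(1-h(B)\big).$$

If $i\in B$, then $p_i^j=p_i$, and the claim follows from (B.1). If $i\notin B$, the left-hand side equals

$$p_i\big[h(B\cup\{i\})-h(B)\big]+\sum_{j\notin B\cup\{i\}}\frac{(\mu_j+\alpha)(\mu_i+\alpha)}{c_b\,c_{b+1}}.$$

By (B.1), the last sum is $p_i[1-h(B\cup\{i\})]$, which proves the claim.

Since $\theta(B)+\Lambda h(B)=\mu(B)$, the contribution of service is

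$$\big(\Lambda-\mu(B)\big)\,\psi(v,i).\tag{B.3}$$

### B.2. Arrivals

Arrivals remove mass at rate $\Lambda\psi(v,i)$. They bring mass into $(v,i)$ only if $v_i>0$. In that case, let $v^u$ be the vector $v$ with its $i$-th coordinate replaced by $u$. The incoming density is

$$\mu_ie^{-\mu_iv_i}\Big[\Lambda\psi(v^0,i)+\int_0^{v_i}\Lambda e^{\mu_iu}\psi(v^u,i)\,du\Big].$$

For $u>0$, let $G(u)=e^{\mu_iu}\pi(v^u)$. This function is continuous and piecewise smooth. By (B.2), $G(0+)=\Lambda\psi(v^0,i)$. With $A=\{j\ne i:v_j>u\}$, we have

$$\frac{G'(u)}{G(u)}=\mu_i-\theta(A\cup\{i\})+\theta(A)=\Lambda p_i(v^u),$$

except at finitely many points. The expression in square brackets therefore equals $G(v_i)$, and the contribution of arrivals is

$$-\Lambda\psi(v,i)+\mu_i\,\pi(v)\,\mathbb 1\{i\in B\}.\tag{B.4}$$

### B.3. Messages

Messages change only the stored ID. Write their contribution as $\pi(v)M_i$. By (B.3) and (B.4), it remains to show that

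$$\mu_i\mathbb 1\{i\in B\}-\mu(B)p_i+M_i=0.\tag{B.5}$$

Suppose first that $i$ is idle. Its messages capture the memory whatever the stored ID is, and it loses the memory only to idle servers. Counting the move from $i$ to itself in both directions, we get

$$M_i=(\mu_i+\alpha)-p_i\big[n-\mu(B)+\alpha(n-b)\big].$$

The left-hand side of (B.5) is then $\mu_i+\alpha-c_bp_i=0$.

Suppose next that $i$ is busy and has the $k$-th largest backlog. Let $A=B_{v_i}(v)$, so that $|A|=k-1$. Server $i$ captures the memory from the servers in $A$, whose total probability is $h(A)$. It loses the memory to the $n-k$ servers with smaller backlogs, which include all the idle ones. Hence

$$M_i=\alpha h(A)-p_i\big[n-\mu(B)+\alpha(n-k)\big].$$

Since $c_kp_i=\mu(A)+\mu_i-c_kh(A)$, the left-hand side of (B.5) is

$$\mu_i+\alpha h(A)-c_kp_i=(c_k+\alpha)h(A)-\mu(A)=c_{k-1}h(A)-\mu(A)=0.$$

By Lemma A.1, $\psi$ is an invariant density. From any state, with positive probability, the system empties and server 1 then sends a message, all before the next arrival. Lemma A.2, with $o=(0,1)$, completes the proof. ∎

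## Appendix C. Proof of Theorem 2.2

### C.1. The exact formula

List the busy servers as $j_1,\dots,j_b$ in decreasing order of backlog, and let $A_k=\{j_1,\dots,j_k\}$. Define the gaps $\gamma_k=v_{j_k}-v_{j_{k+1}}$ for $k<b$, and $\gamma_b=v_{j_b}$. For any set function $F$ with $F(\emptyset)=0$,

$$\int_0^\infty F\big(B_x(v)\big)\,dx=\sum_{k=1}^bF(A_k)\gamma_k.$$

Given the list, (2.2) therefore makes the gaps independent and exponential, with rates $\theta(A_k)$.

Poisson arrivals see the stationary distribution. By (2.3), a job that sees $v$ waits longer than $x\ge0$ with probability $h(B_x(v))$. It follows that

$$W(\mu)=\mathbb E\sum_{k=1}^{|B|}\frac{h(A_k)}{\theta(A_k)}.\tag{C.1}$$

The service rates cancel in each ratio:

$$\frac{h(A_k)}{\theta(A_k)}=\frac1{c_k-\Lambda}=\frac1{(1-\lambda)n+\alpha(n-k)}.$$

Setting $l=n-k$ gives (2.4).

Next, for positive weights $w_j$, we have

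$$\sum_{\text{orderings of }A}\ \prod_{k=1}^{|A|}\frac1{w_{j_1}+\dots+w_{j_k}}=\prod_{j\in A}\frac1{w_j}.\tag{C.2}$$

To see this, integrate $\exp(-\sum_{j\in A}w_jv_j)$ over the positive orthant, split according to the order of the coordinates. Since $\theta(A_k)=\mu(A_k)(c_k-\Lambda)/c_k$, we obtain

$$\int_{F_A}\pi\,d\ell=\Phi(A)\prod_{k=1}^{|A|}\frac{c_k}{c_k-\Lambda}\prod_{j\in A}\frac1{\mu_j}.$$

This is the right-hand side of (2.5) divided by $c_0$, which proves part (a).

### C.2. Schur-convexity

By (C.1), $W(\mu)$ is the expectation of an increasing function of $|B|$, and that function does not depend on $\mu$. Also, $W$ is symmetric in $\mu$. It therefore suffices to show that $|B|$ increases stochastically when $\mu_1$ and $\mu_2$ are moved apart with $\sigma=\mu_1+\mu_2$ fixed. Such a move does not decrease $t=\alpha/(\mu_1\mu_2)$.

By (2.5), $\mathbb P(|B|=b)$ is proportional to a positive factor that is independent of $\mu$, times the coefficient $e_b$ of $z^b$ in

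$$\prod_{j=1}^n\Big(1+\Big(1+\frac\alpha{\mu_j}\Big)z\Big).$$

The product of the first two factors is $(1+z)^2+t\,(\sigma z+(\sigma+\alpha)z^2)$. Let $g_b$ be the coefficients of the product of the remaining factors, with $g_b=0$ outside $0\le b\le n-2$. Then $e_b=u_b+tw_b$, where

$$u_b=g_b+2g_{b-1}+g_{b-2},\qquad w_b=\sigma g_{b-1}+(\sigma+\alpha)g_{b-2}.$$

We have $w_0/u_0=0$ and $w_n/u_n=\sigma+\alpha$. For $1\le b\le n-1$,

$$\frac{w_b}{u_b}=\frac{\sigma+(\sigma+\alpha)y_b}{x_b+2+y_b},\qquad\text{where } x_b=\frac{g_b}{g_{b-1}},\quad y_b=\frac{g_{b-2}}{g_{b-1}}.$$

This expression lies in $[0,\sigma+\alpha]$, decreases in $x_b$, and increases in $y_b$. The sequence $(g_b)$ is log-concave by Newton's inequalities, so $x_b$ is nonincreasing and $y_b$ is nondecreasing. Hence $w_b/u_b$ is nondecreasing in $b$.

For $t'>t$, the ratio $(u_b+t'w_b)/(u_b+tw_b)$ is then nondecreasing in $b$. Thus $|B|$ increases in the likelihood ratio order, and so stochastically. This proves Schur-convexity, and in particular $W(\mathbf 1)\le W(\mu)$.

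### C.3. The extreme values

Taking $f\equiv1$ in the computation that led to (B.3) gives $\mathbb E[\mu(B)]=\lambda n$. For $\mu=\mathbf 1$, this says that $\mathbb E[Z]=(1-\lambda)n$. Hence

$$\overline W-W(\mathbf 1)=\sum_{l=0}^{n-1}\frac{\mathbb P(Z>l)}{(1-\lambda)n+\alpha l}\le\frac{\mathbb E[Z]}{(1-\lambda)n}=1.$$

For any $\mu$, we have $n\,\mathbb P(Z=0)\le\mathbb E[\mu(B)]$, so $\mathbb P(Z=0)\le\lambda$. Bounding the other probabilities in (2.4) by one gives $W(\mu)\le\overline W-1/n$. This completes part (b).

Finally, let $\alpha>0$ and $\mu=(n-(n-1)\epsilon,\epsilon,\dots,\epsilon)$, and let $\epsilon\downarrow0$. In (2.5), the sets that contain $\{2,\dots,n\}$ have weight of order $\epsilon^{-(n-1)}$. All other sets have weight $O(\epsilon^{-(n-2)})$. Thus servers $2,\dots,n$ are all busy with probability tending to one.

The identity $\mathbb E[\mu(B)]=\lambda n$ also gives $\mathbb P(1\in B)\to\lambda$. Therefore $\mathbb P(Z\le1)\to1$ and $\mathbb P(Z=0)\to\lambda$, which proves part (c). ∎

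## Appendix D. Proofs of Theorem 2.3 and Corollary 2.4

Throughout this appendix, $h$ and $\theta$ are given by (2.7). All coordinates of $X$ decrease at unit speed. A job sent to server $j$ changes $X_j$ into $X_j^+$ plus an exponential random variable of rate $\mu_j$.

### D.1. Two identities

Since $h(A)\le\mu(A)/n$, we have

$$\widetilde\pi(x)\le\exp\Big(-(1-\lambda)\sum_j\mu_jx_j^+-\lambda\sum_j\mu_jx_j^-\Big).$$

Thus $\widetilde\pi$ is integrable. It is also positive and locally Lipschitz.

Consider an $x$ with distinct nonzero coordinates. Let $B=B_0(x)$, and define

$$q_j(x)=h\big(B_{x_j}(x)\cup\{j\}\big)-h\big(B_{x_j}(x)\big).$$

Because $h(A)=\mathbb P(\{J\}\cup S(J)\subset A)$, the number $q_j(x)$ is the probability that the informed policy chooses $j$. In particular, $\sum_jq_j(x)=1$. Differentiating (2.8) gives

$$\partial_j\log\widetilde\pi(x)=\Lambda q_j(x)-\mu_j\mathbb 1\{x_j>0\}.\tag{D.1}$$

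We sum (D.1) over $j$ and integrate by parts along lines parallel to $\mathbf 1$. For admissible $f$, this yields

$$\int\widetilde\pi\,Df\,dx=\int\big(\Lambda-\mu(B)\big)\,\widetilde\pi f\,dx.\tag{D.2}$$

Next, let $x^u$ be the vector $x$ with its $j$-th coordinate replaced by $u$. The function $G(u)=e^{\mu_ju^+}\widetilde\pi(x^u)$ vanishes at $-\infty$. By (D.1), it satisfies $G'(u)=\Lambda q_j(x^u)G(u)$ almost everywhere. Hence, for $x_j>0$,

$$\Lambda\int_{-\infty}^{x_j}\widetilde\pi(x^u)\,q_j(x^u)\,\mu_je^{-\mu_j(x_j-u^+)}\,du=\mu_j\,\widetilde\pi(x).\tag{D.3}$$

The left-hand side is the density of the flow into $x$ caused by jobs that are sent to $j$.

### D.2. Invariance

Under the informed policy, the deterministic motion contributes $(\Lambda-\mu(B))\widetilde\pi$, by (D.2). Arrivals contribute $(\mu(B)-\Lambda)\widetilde\pi$, by (D.3). Lemma A.1 shows that $\widetilde\pi$ is invariant.

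For the memory policy, consider the density

$$\psi(x,i_1,\dots,i_m)=\widetilde\pi(x)\prod_{a=1}^m\frac{\mu_{i_a}}n.$$

The deterministic motion contributes $(\Lambda-\mu(B))\psi$. Arrivals remove mass at rate $\Lambda\psi$. Messages from idle servers, including those that leave the memory unchanged, remove mass at rate $(n-\mu(B))\psi$. These three terms add up to $-n\psi$.

We now compute the flow into $(x,i_1,\dots,i_m)$ caused by events at dispatcher $a$. Let $j=i_a$, and let $P_a=\prod_{a'\ne a}(\mu_{i_{a'}}/n)$. There are two cases.

1. If $x_j>0$, the event must be an arrival that is sent to $j$. Under $\psi$, the previous value of $I_a$ has the distribution of $J$ and is independent of the rest of the state. Summing over this value and using (D.3), the incoming density is $r_a\mu_j\widetilde\pi(x)P_a$.
2. If $x_j<0$, the event must be a message from $j$. Such messages are sent at rate $r_a\mu_j$, whatever the previous value of $I_a$ is. The incoming density is again $r_a\mu_j\widetilde\pi(x)P_a$.

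In both cases the incoming density equals $r_an\psi$. The sum over $a$ is $n\psi$, which cancels the term $-n\psi$. By Lemma A.1, $\psi$ is invariant.

### D.3. Recurrence

The state defined in Subsection 2.3 is a function of $X$ and the stored IDs, and it evolves autonomously. The image of the invariant measure above is therefore invariant for it, and has positive density.

Let $o$ be the empty state in which the servers became idle in the order $1,\dots,n$, and in which every stored ID equals 1. From any state, the following sequence of events has positive probability.

1. The system empties.
2. The longest idle server sends a message to dispatcher 1, which then receives a job. This job goes to that server, whatever the sample is. This step occurs $n$ times before any of the new jobs is completed.
3. With no further arrivals, the jobs are completed in the order of servers $1,\dots,n$. Server 1 then sends a message to every dispatcher.

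For the informed policy, we omit the messages and require instead that $J$ be the longest idle server in step 2. Lemma A.2 gives positive Harris recurrence and uniqueness for both policies.

In a stationary version, the elapsed idle times are determined by the past of the state process. The stationary distribution of $X$ is therefore unique as well. Finally, Poisson arrivals see the stationary distribution, under which $(X,I_a)$ has the same law as $(X,J)$. The two delay distributions thus coincide, and Theorem 2.3 is proved. ∎

### D.4. Proof of Corollary 2.4

(a) Given the busy set, the second integral in (2.8) does not depend on the positive coordinates. The gaps between positive backlogs are therefore conditionally independent exponentials, as in Appendix C.1. A job waits longer than $u\ge0$ with conditional probability $h(B_u(X))$, so (C.1) still holds.

Substituting $h(A)=s_{|A|}\mu(A)/n$ gives the formula and the first inequality. Each term $s_k/(n(1-\lambda s_k))$ is at most $1/((1-\lambda)n)$. For $\mu=\mathbf 1$, the expected number of omitted terms is $\mathbb E[Z]=(1-\lambda)n$, by (D.2) with $f\equiv1$. This gives the second inequality.

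(b) Here $s_k\le(k/n)^d$. The term with $k=n$ equals $1/((1-\lambda)n)$. The other terms add up to at most

$$\int_0^1\frac{y^d}{1-\lambda y^d}\,dy\le\int_0^1\frac{y^{d-1}}{1-\lambda y^d}\,dy=\frac1{\lambda d}\log\frac1{1-\lambda}.$$

(c) Here $s_k=\mathbb E[(k/n)^G]=n/c_k$, so (2.7) agrees with (2.1). By (B.1), for any set $C$,

$$1-h(\mathcal N\setminus C)=\frac{1}{c_{n-|C|}}\sum_{j\in C}(\mu_j+\alpha).$$

We integrate the negative coordinates out of (2.8), using their gaps and (C.2). This produces the factor

$$\prod_{k=|B|}^{n-1}\frac{c_k}\Lambda\ \prod_{j\notin B}\frac1{\mu_j+\alpha}=\frac{\Phi(B)}{\Phi(\mathcal N)}.$$

Thus $V$ has a density proportional to (2.2). Under both policies, the probability of waiting longer than $u$ is $\mathbb E[h(B_u(V))]$. ∎

## Appendix E. Proofs of Propositions 2.5 and 2.6

### E.1. Proof of Proposition 2.5

Let $\mathcal L$ be the extended generator of $(V,I)$. Write $\bar v=\sum_j\mu_jv_j/n$ and $v_{\min}=\min_jv_j$. Define

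$$C(k)=\sum_{l=1}^k\frac1{\alpha(n-l)},\qquad\Psi(v,i)=\int_0^\infty C\big(|B_x(v)\setminus\{i\}|\big)\,dx.$$

The function $\Psi$ does not depend on $v_i$, so arrivals do not change it. Service decreases it at rate at most $C(n-1)=H_{n-1}/\alpha$.

Messages never decrease the integrand. Fix $x\in[v_{\min},v_i)$, and let $k=|B_x(v)|$. Each of the $n-k$ servers outside $B_x(v)$ captures the memory at rate at least $\alpha$. Doing so increases the integrand at $x$ by $1/(\alpha(n-k))$. Therefore

$$\mathcal L\Psi(v,i)\ge v_i-v_{\min}-\frac{H_{n-1}}\alpha.$$

Next, let $\Xi_0(v)=\frac1{2n}\sum_j(\mu_jv_j^2-\kappa v_j)$. An arrival at server $i$ changes the sum by $2v_i+\kappa/\mu_i-\kappa/\mu_i=2v_i$ in expectation. Hence

$$\mathcal L\Xi_0(v,i)=\lambda v_i-\bar v+\frac{\kappa|B_0(v)|}{2n}.$$

Set $\Xi=\Xi_0-\Psi$ and $C_0=\kappa/2+H_{n-1}/\alpha$. Since both $v_i$ and $\bar v$ are at least $v_{\min}$,

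$$\mathcal L\Xi\le C_0-(1-\lambda)v_i-(\bar v-v_{\min})\le C_0-(1-\lambda)\max\{v_i,\bar v\}.$$

The function $\Psi$ grows at most linearly, so $\Xi$ is bounded below and tends to infinity with $v$. From any bounded set, the process is in state $(0,1)$ at a suitable fixed time with probability bounded away from zero. Bounded sets are thus petite. The drift of $\Xi$ is bounded above, and is at most $-1$ outside a compact set. The Foster-Lyapunov criterion [15, Theorem 4.2] then gives positive Harris recurrence.

Dynkin's formula, with localization, gives

$$(1-\lambda)\,\mathbb E\int_0^tV_{I(s)}(s)\,ds\le\Xi\big(V(0),I(0)\big)-\inf\Xi+C_0t.$$

We divide by $t$ and apply the ergodic theorem and Fatou's lemma. The stationary mean of $V_I$ is at most $C_0/(1-\lambda)$. Since arrivals are Poisson, this mean is $W(\mu)$. ∎

### E.2. Proof of Proposition 2.6

Let $r=\lceil2/\lambda\rceil\le3/\lambda$. Give rate $\lambda/2$ to servers $r+1,\dots,n$, and divide the remaining capacity equally among servers $1,\dots,r$. Then

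$$\frac{\lambda n}6\le\frac n{2r}\le\mu_1\le\frac nr\le\frac{\lambda n}2.$$

Let $Q_j$ be the number of jobs at server $j$. The chain $(Q,I)$ is positive recurrent by [11, Theorem 2.1], and we work in steady state.

Let $\rho=\mathbb P(Q_1>0)$. The slow servers process at most $\lambda n/2$ jobs per unit of time. By symmetry among the fast servers, $r\mu_1\rho\ge\lambda n/2$, and so $\rho\ge\lambda/2$. Flow balance at server 1 gives $\mathbb P(I=1)=\mu_1\rho/\Lambda\le\rho/2$. Consequently,

$$\mathbb P(Q_1>0,\ I\ne1)\ge\lambda/4.\tag{E.1}$$

Let $N_1=|\{j:Q_j<Q_1\}|$. The set $\{I=1\}$ is left at rate $\alpha\,\mathbb E[N_1\mathbb 1\{I=1\}]$ and entered at rate at most $\alpha$. Hence

$$\mathbb E[N_1\mathbb 1\{I=1\}]\le1.\tag{E.2}$$

Let $L=\lfloor\lambda^2n/(48\alpha)\rfloor$, and consider the bounded function $\min\{Q_1,L\}\mathbb 1\{I\ne1\}$. It increases only when the memory leaves server 1, and then by at most $L$. On the event $\{0<Q_1\le L,\ I\ne1\}$, service completions decrease it by one at rate $\mu_1$. Its mean drift is zero, so

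$$\mathbb P(0<Q_1\le L,\ I\ne1)\le\frac{\alpha L}{\mu_1}\le\frac\lambda8.$$

Together with (E.1), this gives $\mathbb P(Q_1>L)\ge\lambda/8$.

For every $k\ge0$, level crossing gives $\Lambda\,\mathbb P(I=1,Q_1=k)=\mu_1\mathbb P(Q_1=k+1)$. Summing over $k\ge L$, we obtain

$$\mathbb P(I=1,\ Q_1\ge L)\ge\frac\lambda{48}.$$

On this event, at least $n-N_1$ queues contain $L$ or more jobs. Using (E.2) and $n\ge96/\lambda$,

$$\mathbb E\sum_jQ_j\ge L\Big(\frac{\lambda n}{48}-1\Big)\ge\frac{L\lambda n}{96}.$$

At most $n$ jobs are in service at any time. Little's law [5] gives $W(\mu)\ge L/96-1/\lambda$. ∎

## References

[1] I. Adan, A. Bušić, J. Mairesse, and G. Weiss. Reversibility and further properties of FCFS infinite bipartite matching. *Mathematics of Operations Research*, 2018.

[2] I. Adan and G. Weiss. A skill based parallel service system under FCFS-ALIS: steady state, overloads, and abandonments. *Stochastic Systems*, 2014.

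[3] R. Atar, I. Keslassy, G. Mendelson, A. Orda, and S. Vargaftik. Persistent-Idle load-distribution. *Stochastic Systems* 10(2):152–169, 2020.

[4] U. Ayesta, T. Bodas, and I. M. Verloop. On a unifying product form framework for redundancy models. *Performance Evaluation*, 2018.

[5] F. Baccelli and P. Brémaud. *Elements of Queueing Theory*, second edition. Springer, 2003.

[6] C. Chase, J. Serrano, and P. J. Ramadge. Periodicity and chaos from switched flow systems: contrasting examples of discretely controlled continuous systems. *IEEE Transactions on Automatic Control*, 1993.

[7] C. Comte. Dynamic load balancing with tokens. *Computer Communications*, 2019.

[8] P. Diaconis, S. Holmes, and R. M. Neal. Analysis of a nonreversible Markov chain sampler. *Annals of Applied Probability*, 2000.

[9] A. Eryilmaz and R. Srikant. Asymptotically tight steady-state queue length bounds implied by drift conditions. *Queueing Systems*, 2012.

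[10] D. Gamarnik, J. N. Tsitsiklis, and M. Zubeldia. Delay, memory, and messaging tradeoffs in distributed service systems. *Stochastic Systems*, 2018. arXiv:1709.04102.

[11] D. Gamarnik, J. N. Tsitsiklis, and M. Zubeldia. Stability, memory, and messaging tradeoffs in heterogeneous service systems. arXiv:2007.07219, 2020. Published in *Mathematics of Operations Research*, doi:10.1287/moor.2021.1191. Statements are cited from the arXiv version.

[12] K. Gardner and R. Righter. Product forms for FCFS queueing models with arbitrary server-job compatibilities: an overview. arXiv:2006.05979, 2020.

[13] T. Hellemans and B. Van Houdt. Performance analysis of load balancing policies with memory. arXiv:2002.06906, 2020.

[14] Y. Luo and M. Zubeldia. Load balancing policies in heterogeneous systems: non-monotone stability and heavy-traffic optimality. arXiv:2510.14284, 2025.

[15] S. P. Meyn and R. L. Tweedie. Stability of Markovian processes III: Foster-Lyapunov criteria for continuous-time processes. *Advances in Applied Probability*, 1993.

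[16] M. Mitzenmacher, B. Prabhakar, and D. Shah. Load balancing with memory. *Proceedings of FOCS*, 2002.

[17] D. Shah and B. Prabhakar. The use of memory in randomized load balancing. *Proceedings of ISIT*, 2002.

[18] B. Tóth and B. Vető. Continuous time "true" self-avoiding random walk on $\mathbb Z$. *ALEA*, 2011.

[19] M. van der Boor, S. Borst, and J. van Leeuwaarden. Optimal hyper-scalable load balancing with a strict queue limit. *Performance Evaluation*, 2021.

[20] J. Visschers, I. Adan, and G. Weiss. A product form solution to a system with multi-type jobs and multi-type servers. *Queueing Systems*, 2012.

[21] X. Zhou, N. Shroff, and A. Wierman. Asymptotically optimal load balancing in large-scale heterogeneous systems with multiple dispatchers. arXiv:2002.08908, 2020.
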